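\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ep}{\epsilon}
\newcommand{\calN}{{\cal N}}
\newcommand{\calW}{{\cal W}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calL}{{\cal L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Optimal Confidence and the Limits of Adaptation in Functional Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber regression can estimate the conditional mean in a functional linear model when the noise has only a $(1+\kappa)$-th moment. The known exponential tail bound requires independent sub-Gaussian principal component scores, loses a logarithmic factor, stops improving at smoothness $r=1/2$, and uses tuning parameters that depend on $\kappa$ and $r$. We construct a polynomial-time estimator that attains the minimax rate in prediction error and in $L^2$ error, for every $r$ and with the optimal dependence on the confidence level, under only a fourth moment condition on the predictor. It also tolerates adversarial outliers. We then study adaptation to unknown $\kappa$ and $r$. For prediction, an estimator that is given only the confidence level attains all the minimax rates at once. For $L^2$ error this is impossible, and we give a necessary and sufficient condition for a family of rates to be simultaneously attainable. For example, there are two classes, each with minimax rate $n^{-1/5}$, such that no estimator converges faster than $n^{-1/6}$ on both.
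\end{abstract}

\section{Introduction}
Functional linear regression (FLR) relates a scalar response to a random curve through an unknown slope function. Recovering the slope is an ill-posed problem, and the classical solutions combine least squares with a penalty or with truncation of the principal components. These methods are unreliable when the noise is heavy-tailed, and particularly so when its variance is infinite.

Huber's loss with a growing threshold $\gamma$ \citep{sun} gives robustness while keeping the conditional mean as the target. \citet{peng} studied its Tikhonov-regularized version for FLR. Suppose the noise has conditional $(1+\kappa)$-th moment at most $v_\kappa$, where $0<\kappa\le1$. Suppose also that the slope $f_0$ has smoothness $r$, and that the predictor has bounded kurtosis, covariance $\Gamma$ and effective dimension $\calN(\lambda)$. Their Theorem 1 bounds $\|(\Gamma+\lambda)^{1/2}(\wh f-f_0)\|$ in probability by
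\begin{equation}\label{eq:old}
\omega_n=\sqrt{v_\kappa\gamma^{1-\kappa}\calN(\lambda)/n}+v_\kappa\gamma^{-\kappa}+\lambda^{\min\{r,1/2\}+1/2}.
\end{equation}
If the scores of the predictor are also independent and sub-Gaussian, it gives the bound $C\omega_n\log(n/\delta)$ with probability $1-\delta$.

We improve this theorem in two directions. First, for a reweighted Huber estimator, we remove the assumption on the scores and the saturation at $r=1/2$. The factor $\log(n/\delta)$ is replaced by a term $\log(1/\delta)$ added to $\calN(\lambda)$, and the resulting rates are minimax. Second, we determine what can be achieved when $\kappa$ and $r$ are unknown. Prediction loses nothing, whereas estimation in $L^2$ can lose a power of $n$. The reason is that skewed noise whose large values have not appeared in the sample can imitate a rough component of the slope. We show that this is the only obstruction to adaptation.

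Our results relate to the literature as follows.
\begin{itemize}
\item (Works on least squares) Optimal rates for FLR with finite-variance noise go back to \citet{hall} and \citet{caiyuan}, and \citet{gupta} treat general spectral regularization. For bounded kernels and noise with at least three moments, \citet{mollenhauer} show that ridge regression has the optimal rate, with a tail bound that contains a polynomial term.

\item (Works on Huber FLR) The closest work is \citet{peng}, which sharpened the rates of \citet{tong}. \citet{wu} extend it to transfer learning. Their oracle Huber bound holds in probability, for $r\le1/2$, with tuning that depends on $\kappa$ and $r$.

\item (Works on robust regression) In dimension $d$, \citet{tajdini} obtain the minimax rate $((d+\log(1/\delta))/n)^{\kappa/(1+\kappa)}$ under a fourth moment condition, without knowing $\kappa$ or $v_\kappa$. They prune residuals iteratively, and their sample size conditions include $n\ge Cd\log(1/\delta)$. \citet{pensia} combine covariate filtering with Huber's loss when the noise is independent of the covariates. Smoothness and ill-posedness do not arise in these settings. \citet{li} find minimax prediction rates over star-shaped classes under adversarial contamination. They assume finite-variance noise, a Bernstein condition on the increments of the class, and knowledge of the class and of the prediction norm up to constants.

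\item (Works on adaptation) Our negative result is a statistical relative of the theorem of \citet{bak} that a deterministic ill-posed problem cannot be regularized without knowing the noise level. Costs of adaptation, and their description by pairs of classes, are known for linear functionals in Gaussian noise \citep{lepski,cailow}. We know of no earlier characterization of joint adaptation to the noise moment and the smoothness in FLR.
\end{itemize}

Several of our tools are borrowed. Choosing weights that minimize a spectral norm, and analyzing them by duality and randomized rounding, comes from robust mean estimation \citep{depersin,dkp}. The same is true of the truncated empirical processes in Lemma \ref{lem:noise} \citep{lm}. Iterating with robust gradients follows \citet{prasad}, and selection by pairwise comparisons follows \citet{birge} and \citet{lecue}.

Section \ref{sec:main} defines the estimator and proves its error bound. Section \ref{sec:adapt} contains the results on adaptation and the lower bounds. Section \ref{sec:rkhs} treats slopes in a reproducing kernel Hilbert space (RKHS), and Section \ref{sec:con} closes with some remaining questions.

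\textit{Notations}. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $(x\otimes x)f=\ip{x}{f}x$. For operators, $\|\cdot\|_{op}$ is the spectral norm and $\preceq$ is the semidefinite order. The empirical measure is $P_n$. The derivative of Huber's loss is $\psi_\gamma(x)=\max\{-\gamma,\min\{x,\gamma\}\}$. A number is dyadic if it is an integer power of $2$. The constant $C$ may change between occurrences.

\section{Functional linear regression based on reweighted Huber scores}\label{sec:main}
Let $(X_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,y)$, where
\[
y=\ip{X}{f_0}+\ep .
\]
Put $\Gamma=E[X\otimes X]$ and $\calN(\lambda)=\tr(\Gamma(\Gamma+\lambda)^{-1})$. The estimator takes a regularization parameter $\lambda\in(0,1]$ and a confidence parameter $t\ge1$. It also uses two absolute constants, $L$ (large) and $c_0$ (small), which are fixed in the proof.

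We first discard very large curves and compute principal components. Let
\[
B^2=\min\{\sqrt{n/t},\;c_0\lambda n/t\},\qquad \wt X_i=X_iI\{\|X_i\|\le B\},\qquad \wh\Gamma=\frac1n\sum_i\wt X_i\otimes\wt X_i,
\]
and $\wh\calN=\tr(\wh\Gamma(\wh\Gamma+\lambda)^{-1})$. Let $\Pi$ be the projection on the eigenfunctions of $\wh\Gamma$ with eigenvalue at least $\lambda$. Negative powers of $\wh\Gamma$ are taken on the range of $\Pi$. The standardized curves $Z_i=\wh\Gamma^{-1/2}\Pi\wt X_i$ satisfy
\begin{equation}\label{eq:Z}
\frac1n\sum_iZ_i\otimes Z_i=\Pi,\qquad \|Z_i\|^2\le B^2/\lambda\le c_0n/t .
\end{equation}

Next we form a weighted Huber score. For a list of functions $V=(V_1,\ldots,V_n)$, let
\[
S_w(V)=\Big\|\sum_iw_iV_i\otimes V_i\Big\|_{op}^{1/2},\qquad \calW_L=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le Lt\Big\}.
\]
Given $\gamma>0$ and $\theta$ in the range of $\Pi$, take $V_i=\psi_\gamma(y_i-\ip{Z_i}{\theta})Z_i$. Choose $w\in\calW_L$ that minimizes $S_w(V)$ to within a factor of $2$, and put
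\[
G(\theta,\gamma)=\frac1n\sum_iw_iV_i .
\]

Finally we iterate, halving the threshold at each step. Define $D(\gamma)=\gamma(\wh\calN+t)/n$. Let $\gamma_0$ be the smallest dyadic number with $D(\gamma_0)\ge1+2(\sum_iy_i^2/n)^{1/2}$, and let $\gamma_m=2^{-m}\gamma_0$. Starting from $\theta_0=0$, set
\[
\theta_{m+1}=\theta_m+\mathrm{Proj}_{D(\gamma_m)}G(\theta_m,\gamma_m),
\]
where $\mathrm{Proj}_D$ is the projection on the centered ball of radius $D$. The iterates converge to a limit $\wh\theta$, and the estimator is $\wh f_\lambda=\wh\Gamma^{-1/2}\wh\theta$.

\begin{rmk}
The computation uses only the responses and the Gram matrix of the curves. Each step solves a semidefinite program of size $O(n)$. Since $\|\theta_m-\wh\theta\|\le2^{1-m}D(\gamma_0)$, the number of steps is logarithmic in $D(\gamma_0)$ and in the required accuracy. There is no robustness parameter to choose.
\end{rmk}

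We use the following assumptions.
\begin{itemize}
\item[(A)] For some $K\ge3$, $E\|X\|^2\le K$ and $E\ip{X}{f}^4\le K(E\ip{X}{f}^2)^2$ for all $f$.
\item[(B)] $f_0=\Gamma^rg_0$ for some $r\ge0$ and $\|g_0\|\le R$.
\item[(C)] For some $\beta\in(0,1)$, $\calN(\lambda)\le\lambda^{-\beta}$ for all $\lambda\in(0,1]$.
\item[(D)] $E[\ep|X]=0$ and $E[|\ep|^{1+\kappa}|X]\le v_\kappa$ for some $\kappa\in(0,1]$ and $v_\kappa>0$.
\end{itemize}

\begin{rmk}
These are Assumptions (A)--(D) of \citet{peng}, with the constants named or normalized. We do not need $\Gamma$ to be injective, and we do not use their Assumption (E) on the scores. Assumption (C) is not needed for Theorems \ref{thm:main} and \ref{thm:pred}. The case $\kappa>1$ reduces to $\kappa=1$ by Jensen's inequality.
\end{rmk}

Throughout, we write $\alpha=\kappa/(1+\kappa)$ and $\sigma=v_\kappa^{1/(1+\kappa)}$.

\begin{thm}\label{thm:main}
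Define
\[
\omega(\lambda,t)=\sigma\Big(\frac{\calN(\lambda)+t}{n}\Big)^{\alpha}+R\lambda^{r+1/2}+R\min\{\lambda,\sqrt{t/n}\}.
\]
Assume (A), (B) and (D), and let $t\ge1$ and $\lambda\in(0,1]$ satisfy
\begin{equation}\label{eq:adm}
\calN(\lambda)+t\le cn\lambda,
\end{equation}
where $c>0$ is a small constant depending only on $K$. Then with probability at least $1-6e^{-t}$,
\[
\|(\Gamma+\lambda)^{1/2}(\wh f_\lambda-f_0)\|\le C\omega(\lambda,t).
\]
On the same event, the bound remains true if up to $t$ of the pairs $(X_i,y_i)$ are replaced by arbitrary values. The constant $C$ depends only on $K$ and an upper bound on $r$.
\end{thm}

\begin{rmk}
For every $\gamma$, the quantity $\sigma(\calN(\lambda)/n)^\alpha$ is the geometric mean of the first two terms of \eqref{eq:old} with weights $2\alpha$ and $1-2\alpha$. Hence $\omega(\lambda,t)\le C\omega_n(1+t/\calN(\lambda))^{\alpha}$ for bounded $R$. For a fixed law of $X$, condition \eqref{eq:adm} follows from the sample size conditions of \citet{peng}. Thus $\wh f_\lambda$ satisfies both bounds of their theorem.
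\end{rmk}

\begin{rmk}\label{rmk:rate}
Assume (C) and $R=v_\kappa=1$, let $t/n$ be smaller than a suitable constant, and put
\begin{equation}\label{eq:lam}
\lambda_{\kappa,r}=\max\Big\{n^{-\frac{2\kappa}{(2r+1)(1+\kappa)+2\beta\kappa}},\;(t/n)^{\frac{2\kappa}{(2r+1)(1+\kappa)}}\Big\}.
\end{equation}
This is the smallest $\lambda$ with $\lambda^{r+1/2}\ge(\max\{\lambda^{-\beta},t\}/n)^\alpha$. Since $(r+1/2)/\alpha\ge1$, we have
\begin{equation}\label{eq:admC}
\calN(\mu)+t\le2n\lambda_{\kappa,r}\qquad\mbox{for all }\mu\in[\lambda_{\kappa,r},1].
\end{equation}
So \eqref{eq:adm} holds at $\lambda=\min\{1,2\lambda_{\kappa,r}/c\}$, and Theorem \ref{thm:main} gives
\[
\|\Gamma^{1/2}(\wh f_\lambda-f_0)\|\le C\lambda_{\kappa,r}^{r+1/2},\qquad \|\wh f_\lambda-f_0\|\le C\lambda_{\kappa,r}^{r}.
\]
Theorem \ref{thm:L2} shows that both rates are minimax. The first term in \eqref{eq:lam} dominates as long as $t\le n^{2\beta\kappa/((2r+1)(1+\kappa)+2\beta\kappa)}$. The rates previously known in probability for $r\le1/2$ therefore hold for all $r$, with no logarithmic factor, and with a failure probability that is exponentially small in a power of $n$.
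\end{rmk}

\begin{rmk}
The penalized Huber estimator itself has no such bound under (A). Take $f_0=0$ and $X=\xi e$ with $\|e\|=1$. Let $\xi$ and $\ep$ be independent and symmetric, with $|\xi|=3n$ with probability $(3n)^{-4}$ and $|\xi|=1$ otherwise, and $|\ep|=6n$ with probability $(6n)^{-2}$ and $\ep=0$ otherwise. Then (A) and (D) hold with $K=3$ and $v_1=1$. With probability at least $n^{-6}/C$, we have $(\xi_1,\ep_1)=(3n,6n)$ and $(|\xi_i|,\ep_i)=(1,0)$ for all $i>1$. On this event, the average Huber loss plus $\lambda\|f\|^2$ has derivative
$-3\psi_\gamma(3n)+(1-1/n)\psi_\gamma(1)+2\lambda$
at $f=e$ in the direction $e$. This is negative for all $\gamma\ge1$ and $\lambda\le1$, so the error of the minimizer exceeds $1$.
\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Let $\calO$ be the set of replaced indices, so that $|\calO|\le t$. The quantities defining the estimator are computed from the data after replacement. The symbols $P_n$ and $\ep_i$, and the copies $W_i$ and $U_i$ of the variables below, refer to the original sample. Put $\wt X=XI\{\|X\|\le B\}$ and
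\[
\wt\Gamma=E[\wt X\otimes\wt X],\qquad W=(\Gamma+\lambda)^{-1/2}\wt X,\qquad U=\gamma^{-1}\psi_\gamma(\ep)W,\qquad M=E\|W\|^2+t .
\]
For a small absolute constant $\eta$, let $\calG$ be the set of dyadic $\gamma$ with $v_\kappa\gamma^{-1-\kappa}\le\eta^2M/n$, and let $\gamma_*=\min\calG$.

The constant $L$ is given by Lemma \ref{lem:noise}. We then choose $\eta$ and $c_0$, and last $c\le c_0/K$. Since $\calN(\lambda)\le K/\lambda$ and $M\le\calN(\lambda)+t$, condition \eqref{eq:adm} gives
\begin{equation}\label{eq:M}
M\calN(\lambda)\le c_0n,\qquad M^2\le2c_0nt .
\end{equation}
We work on the events of Lemmas \ref{lem:design} and \ref{lem:noise}, which together have probability at least $1-6e^{-t}$. Define
\[
\theta^*=\wh\Gamma^{1/2}\Pi f_0,\qquad b_0=\sqrt\lambda\|(I-\Pi)f_0\|,\qquad D_*=\max\{b_0,D(\gamma_*)\}.
\]
Steps 1 and 2 prove that, for every dyadic $\gamma$ with $D=D(\gamma)\ge D_*$,
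\begin{equation}\label{eq:contract}
\|\theta-\theta^*\|\le D\quad\Longrightarrow\quad\|G(\theta,\gamma)-(\theta^*-\theta)\|\le D/4 .
\end{equation}
In these two steps $C$ is absolute and does not depend on $\eta$ or $c_0$.

\medskip\noindent\textbf{Step 1.} We linearize the score.

Let $f=\wh\Gamma^{-1/2}\theta$ and $\Delta_i=\ip{\wt X_i}{f_0-f}$. Splitting $f_0-f$ along $\Pi$ and $I-\Pi$ shows that both $\|\wh\Gamma^{1/2}(f_0-f)\|^2$ and $\lambda\|f_0-f\|^2$ are at most $\|\theta-\theta^*\|^2+b_0^2\le2D^2$. Therefore
\begin{equation}\label{eq:Delta}
\sum_i\Delta_iZ_i=n(\theta^*-\theta),\qquad \sum_i\Delta_i^2\le2nD^2,\qquad t\sum_i\Delta_i^2\|Z_i\|^2\le2c_0n^2D^2 .
\end{equation}
By Lemma \ref{lem:design}(c), $\gamma M/3\le nD\le3\gamma M$. Together with \eqref{eq:M}, this gives
\[
\Delta_i^2\le\frac{2B^2D^2}{\lambda}\le\frac{18c_0\gamma^2M^2}{nt}\le36c_0^2\gamma^2\le\frac{\gamma^2}{4}.
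\]
For $i\notin\calO$ we have $Z_i=JW_i$, where $J=\wh\Gamma^{-1/2}\Pi(\Gamma+\lambda)^{1/2}$. Lemma \ref{lem:design}(b) shows that $\|J\|_{op}\le2$. For such $i$, the residual $y_i-\ip{Z_i}{\theta}$ equals $\ep_i+\Delta_i$ unless $\wt X_i=0$. Since $\psi_\gamma$ is nondecreasing and 1-Lipschitz,
\begin{equation}\label{eq:lin}
V_i=\gamma JU_i+\phi_i\Delta_iZ_i,\qquad i\notin\calO,
\end{equation}
where $\phi_i\in[0,1]$, and $\phi_i=1$ if $|\ep_i|\le\gamma/2$. Set $\phi_i=0$ for $i\in\calO$. Let $w$ be the weights in $G(\theta,\gamma)$, and let $w_i'=w_iI\{i\notin\calO\}$. Then
\begin{equation}\label{eq:dec}
n\{G(\theta,\gamma)-(\theta^*-\theta)\}=\sum_{i\in\calO}w_iV_i+\gamma\sum_iw_i'JU_i-\sum_i(1-w_i\phi_i)\Delta_iZ_i .
\end{equation}

\medskip\noindent\textbf{Step 2.} We bound the three sums in \eqref{eq:dec}.

The map $V\mapsto S_w(V)$ is a seminorm. It is nondecreasing in $w$ and bounded by $(\sum_i\|V_i\|^2)^{1/2}$. Take the weights $w^*$ of Lemma \ref{lem:noise}(a) and set them to zero on $\calO$, which gives an element of $\calW_L$. The choice of $w$, together with \eqref{eq:Delta} and \eqref{eq:lin}, then yields
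\begin{equation}\label{eq:S}
\sqrt t\,S_w(V)\le4\gamma\sqrt t\,S_{w^*}(U)+2\sqrt{2c_0}\,nD\le C(\eta+\sqrt{c_0})nD .
\end{equation}
By the Cauchy--Schwarz inequality, the first sum in \eqref{eq:dec} has norm at most $\sqrt t\,S_w(V)$.

For the second sum, apply Lemma \ref{lem:noise}(b) to $w'\in\calW_{L+1}$ and the directions $J^*u/2$ with $\|u\|\le1$. Using \eqref{eq:Delta}, \eqref{eq:lin} and \eqref{eq:S}, we get
\begin{align*}
\gamma\Big\|\sum_iw_i'JU_i\Big\|&\le C\eta\gamma M+C\sqrt t\,S_{w'}(\gamma JU)\\
&\le C\eta nD+C\sqrt t\,S_w(V)+C\sqrt{c_0}\,nD\le C(\eta+\sqrt{c_0})nD .
\end{align*}

For the third sum, note that $(1-w_i\phi_i)^2\le(1-w_i)+(1-\phi_i)$. By \eqref{eq:Z} and Lemma \ref{lem:noise}(c),
\[
\sum_i(1-w_i\phi_i)^2\|Z_i\|^2\le(L+1)c_0n+4\sum_i\|W_i\|^2I\{|\ep_i|>\gamma/2\}\le Cc_0n .
\]
By \eqref{eq:Delta} and the Cauchy--Schwarz inequality, the third sum has norm at most $C\sqrt{c_0}\,nD$. Choosing $\eta$ and $c_0$ small proves \eqref{eq:contract}.

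\medskip\noindent\textbf{Step 3.} We show that $\|\wh\theta-\theta^*\|\le3D_*$.

Write $D_m=D(\gamma_m)$. We first check that $\|\theta^*\|\le\max\{D_0,D_*\}$. If $\|\theta^*\|>D_*$, take the dyadic $\gamma$ with $D(\gamma)/2<\|\theta^*\|\le D(\gamma)$. Then \eqref{eq:contract} at $\theta=0$, followed by \eqref{eq:Z}, gives
\[
\|\theta^*\|\le2\|G(0,\gamma)\|\le2\Big(\sum_iy_i^2/n\Big)^{1/2}\le D_0 .
\]
Now suppose that $D_m\ge D_*$ and $\|\theta_m-\theta^*\|\le D_m$. The projection on the ball of radius $D_m$ fixes $\theta^*-\theta_m$ and does not increase distances. Hence \eqref{eq:contract} gives $\|\theta_{m+1}-\theta^*\|\le D_m/4\le D_{m+1}$. At the first $m$ with $D_m<D_*$, we therefore have $\|\theta_m-\theta^*\|\le D_*$. All later steps together have length at most $2D_m<2D_*$, which proves the claim.

\medskip\noindent\textbf{Step 4.} We return to the population norm.

By Lemma \ref{lem:design}(b),
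\[
\|(\Gamma+\lambda)^{1/2}(\wh f_\lambda-f_0)\|^2\le\tfrac43\|(\wh\Gamma+\lambda)^{1/2}(\wh f_\lambda-f_0)\|^2\le\tfrac83(\|\wh\theta-\theta^*\|^2+b_0^2)\le27D_*^2 .
\]
Since $\gamma_*\le2\sigma(n/(\eta^2M))^{1/(1+\kappa)}$, we have $D(\gamma_*)\le3\gamma_*M/n\le C\sigma(M/n)^\alpha$. Lemma \ref{lem:design}(d) bounds $b_0$. Hence $D_*\le C\omega(\lambda,t)$.\hfill$\Box$

\medskip
The two lemmas rely on Talagrand's inequality in the following form \citep{bousquet}. Consider a separable class of functions $\varphi$ with $|\varphi|\le b$ and $P\varphi^2\le s^2$. With probability at least $1-e^{-t}$,
\begin{equation}\label{eq:tal}
\sup_\varphi|(P_n-P)\varphi|\le2E\sup_\varphi|(P_n-P)\varphi|+C\big(s\sqrt{t/n}+bt/n\big),
\end{equation}
where $C$ is absolute. For a single function with $0\le\varphi\le c_0n/t$, this gives
\begin{equation}\label{eq:bern}
|(P_n-P)\varphi|\le C(\sqrt{c_0P\varphi}+c_0).
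\end{equation}

\begin{lem}\label{lem:design}
Assume (A) and \eqref{eq:adm}. With probability at least $1-3e^{-t}$, the following hold after any replacement of at most $t$ observations.
\begin{itemize}
\item[(a)] $\|(\Gamma+\lambda)^{-1/2}(\wh\Gamma-\wt\Gamma)\|_{op}\le\sqrt\lambda/100$.
\item[(b)] $\frac34(\Gamma+\lambda)\preceq\wh\Gamma+\lambda\preceq\frac54(\Gamma+\lambda)$.
\item[(c)] $M/3\le\wh\calN+t\le3M$.
\item[(d)] $\sqrt\lambda\|(I-\Pi)\Gamma^r\|_{op}\le C(\lambda^{r+1/2}+\min\{\lambda,\sqrt{t/n}\})$, where $C$ depends only on $K$ and an upper bound on $r$.
\end{itemize}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:design}.}
Expanding the squared norms in a basis and using (A) gives $E\|X\|^4\le K^3$ and $E[\|W\|^2\|X\|^2]\le K^2\calN(\lambda)$.

For (a), apply \eqref{eq:tal} to the functions $\ip{W}{u}\ip{\wt X}{u'}$ with $\|u\|,\|u'\|\le1$. We may take $b=B^2/\sqrt\lambda$ and $s=K$. Bounding the spectral norm by the Hilbert--Schmidt norm shows that the expected supremum is at most $K\sqrt{\calN(\lambda)/n}$. Replacement adds at most $2tb/n\le2c_0\sqrt\lambda$. The total is at most $C(K\sqrt c+c_0)\sqrt\lambda$ with $C$ absolute, which proves (a) when $c_0$ and $c$ are small.

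By the Cauchy--Schwarz and Markov inequalities,
\begin{equation}\label{eq:trunc}
0\preceq\Gamma-\wt\Gamma\preceq\{KP(\|X\|>B)\}^{1/2}\,\Gamma\preceq K^2B^{-2}\,\Gamma .
\end{equation}
Condition \eqref{eq:adm} gives $B^2\ge\min\{c^{-1/2},c_0/c\}$, which exceeds $8K^2$ for small $c$. Together with (a), this proves (b).

For (c), apply \eqref{eq:bern} to $\|W\|^2$, and note that replacement changes its average by at most $c_0$. Thus $\tr(\wh\Gamma(\Gamma+\lambda)^{-1})+t$ lies between $M/2$ and $3M/2$. By (b), $\wh\calN$ lies between $4/5$ and $4/3$ times this trace.

For (d), first let $r\le1/2$. By (b) and the operator monotonicity of $x^{2r}$, we have $\Gamma^{2r}\preceq\{2(\wh\Gamma+\lambda)\}^{2r}$. Hence $\|(I-\Pi)\Gamma^r\|_{op}\le(4\lambda)^r$.

Now let $r>1/2$. The case $r=1/2$ bounds the left side of (d) by $C\lambda$, which suffices if $c_0\lambda\le\sqrt{t/n}$. Otherwise $B^2=\sqrt{n/t}$. Apply \eqref{eq:tal} to $\ip{\wt X}{u}^2$ with $\|u\|\le1$, taking $b=B^2$ and $s^2=K^3$. The expected supremum is at most $\sqrt{K^3/n}$. Adding \eqref{eq:trunc} and the effect of replacement gives $\|\wh\Gamma-\Gamma\|_{op}\le C\sqrt{t/n}$.

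Let $F$ be the spectral projection of $\Gamma$ on $(2\lambda,\infty)$, and put $T=(I-\Pi)\Gamma^rF$. Since $\Pi$ commutes with $\wh\Gamma$,
\[
T=(I-\Pi)\wh\Gamma\,T\,\Gamma^{-1}F+(I-\Pi)(\Gamma-\wh\Gamma)\Gamma^{r-1}F .
\]
The first term has norm at most $\|T\|_{op}/2$, and $\|\Gamma^{r-1}F\|_{op}\le C/\sqrt\lambda$. Therefore $\sqrt\lambda\|T\|_{op}\le C\sqrt{t/n}$. Since $\|\Gamma^r(I-F)\|_{op}\le(2\lambda)^r$, (d) follows.\hfill$\Box$

\begin{lem}\label{lem:noise}
Assume (D) and \eqref{eq:M}. There are absolute constants $L$ and $C$, not depending on $\eta\in(0,1)$ or $c_0$, such that with probability at least $1-3e^{-t}$ the following hold for all $\gamma\in\calG$.
\begin{itemize}
\item[(a)] Some $w^*\in\calW_{L-1}$ satisfies $\sqrt t\,S_{w^*}(U)\le C\eta M$.
\item[(b)] For all $w\in\calW_{L+1}$ and $\|u\|\le1$,
\[
\Big|\sum_iw_i\ip{U_i}{u}\Big|\le C\eta M+C\sqrt t\Big(\sum_iw_i\ip{U_i}{u}^2\Big)^{1/2}.
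\]
\item[(c)] $\sum_i\|W_i\|^2I\{|\ep_i|>\gamma/2\}\le Cc_0n$.
\end{itemize}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:noise}.}
Write $s_\gamma^2=v_\kappa\gamma^{-1-\kappa}$, $s^2=\eta^2M/n$ and $Q=\eta M/t$. Then $\sum_{\gamma\in\calG}s_\gamma\le4s$. We have $|\psi_\gamma(x)-x|\le|x|^{1+\kappa}\gamma^{-\kappa}$ and $\psi_\gamma(x)^2\le|x|^{1+\kappa}\gamma^{1-\kappa}$. Hence (D) gives, for $\|u\|\le1$,
\[
|E\ip{U}{u}|\le s_\gamma^2,\qquad E\ip{U}{u}^2\le s_\gamma^2,\qquad E\|U\|^2\le s_\gamma^2M .
\]
Let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Apply symmetrization and the contraction inequality \citep[Theorem 4.12]{ledoux} for each $\gamma$, and sum over $\gamma$. This gives
\begin{equation}\label{eq:rad}
E\sup_{\gamma\in\calG,\|u\|\le1}n|(P_n-P)\chi(\ip{U}{u})|\le4\sum_{\gamma\in\calG}s_\gamma\sqrt{nM}\le16\eta M .
\end{equation}

The functions $\min\{\ip{U}{u}^2/Q^2,1\}$ are bounded by $1$ and are $(2/Q)$-Lipschitz in $\ip{U}{u}$. Their first two moments are at most $s^2/Q^2\le t/n$. The functions $\psi_Q(\ip{U}{u})$ are bounded by $Q$ and have second moment at most $s^2$. Their means are at most $s^2+s^2/Q\le2\eta M/n$ in absolute value. By \eqref{eq:tal} and \eqref{eq:rad}, with probability at least $1-2e^{-t}$,
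\begin{equation}\label{eq:two}
\sum_i\min\{\ip{U_i}{u}^2/Q^2,1\}\le C_1t,\qquad\Big|\sum_i\psi_Q(\ip{U_i}{u})\Big|\le C_1\eta M
\end{equation}
for all $\gamma\in\calG$ and $\|u\|\le1$, where $C_1$ is absolute. We set $L=3C_1+1$.

To prove (a), let $\Sigma$ be a positive semidefinite operator on the span of the $U_i$ with trace at most $1$. Write its spectral decomposition as $\sum_lp_l\,u_l\otimes u_l$. Let $g=\sum_l\pm\sqrt{p_l}\,u_l$ with independent uniform signs, so that $\|g\|\le1$. With respect to these signs, $z_i=\ip{U_i}{g}^2/Q^2$ has mean $x_i=\ip{U_i}{\Sigma U_i}/Q^2$ and second moment at most $3x_i^2$.

For $z\ge0$ and $b\in[0,1]$ we have $\min\{z,1\}\ge bz-b^2z^2/4$. Taking $b=\frac23\min\{1,1/x_i\}$ shows that $\min\{z_i,1\}$ has mean at least $\min\{x_i,1\}/3$. So \eqref{eq:two} gives $\sum_i\min\{x_i,1\}\le3C_1t$. The weights $w_i=I\{x_i\le1\}$ therefore lie in $\calW_{L-1}$ and satisfy
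\[
\sum_iw_i\ip{U_i}{\Sigma U_i}\le3C_1tQ^2 .
\]
The left side is bilinear in $(w,\Sigma)$, and both variables range over compact convex sets. By the minimax theorem, a single $w^*\in\calW_{L-1}$ satisfies this inequality for all $\Sigma$. This means that $S_{w^*}(U)^2\le3C_1tQ^2$, which is (a).

To prove (b), put $a_i=\ip{U_i}{u}$ and write
\[
\sum_iw_ia_i=\sum_i\psi_Q(a_i)-\sum_i(1-w_i)\psi_Q(a_i)+\sum_iw_i(a_i-\psi_Q(a_i)).
\]
The first two sums are at most $C_1\eta M$ and $(L+1)\eta M$ in absolute value. The third has at most $C_1t$ nonzero terms by \eqref{eq:two}, so it is at most $(C_1t\sum_iw_ia_i^2)^{1/2}$ in absolute value.

It suffices to prove (c) at $\gamma=\gamma_*$. By Markov's inequality and \eqref{eq:M}, the function $\|W\|^2I\{|\ep|>\gamma_*/2\}$ has mean at most $4s^2\calN(\lambda)\le4c_0$. Now apply \eqref{eq:bern}.\hfill$\Box$

\section{Functional regression with unknown moment and smoothness}\label{sec:adapt}
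The best $\lambda$ in Theorem \ref{thm:main} depends on $\kappa$, $v_\kappa$, $r$, $R$ and $\Gamma$. We now choose it from the data. In this section no observations are replaced.

Split the sample into two halves, and let $\calD$ be the set of dyadic numbers in $[1/n,1]$. From the first half, compute $\wh f_\lambda$ for each $\lambda\in\calD$, with confidence parameter $6t$. Write $B_\lambda$, $\wh\Gamma_\lambda$, $\wt\Gamma_\lambda$ and $\Pi_\lambda$ for the associated objects. Divide the second half into blocks of equal size, discarding any remainder. The number of blocks is the smallest odd integer that is at least $48t$. Let $\Med(f,u,B)$ be the median of the block averages of
\[
(y_i-\ip{X_i}{f})\ip{X_i}{u}I\{\|X_i\|\le B\}.
\]
For prediction we use the min--max rule of \citet{lecue}:
\[
\wh\lambda\in\argmin_{\lambda\in\calD}\max_{\lambda'\in\calD}T(\lambda,\lambda'),\qquad T(\lambda,\lambda')=\Med\big((\wh f_\lambda+\wh f_{\lambda'})/2,\;\wh f_{\lambda'}-\wh f_\lambda,\;\infty\big).
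\]
The only inputs of this procedure are the data and $t$.

\begin{thm}\label{thm:pred}
Assume (A), (B) and (D), and let $\max\{2,\log\log n\}\le t\le cn$. With probability at least $1-e^{-t}$,
\[
\|\Gamma^{1/2}(\wh f_{\wh\lambda}-f_0)\|\le C\inf\{\omega(\lambda,t):\lambda\in(0,1],\ \calN(\lambda)+t\le cn\lambda\}.
\]
Here $c>0$ depends only on $K$, and $C$ depends only on $K$ and an upper bound on $r$.
\end{thm}

We turn to the $L^2$ error. Fix $K\ge3$, $\beta\in(0,1)$, $\kappa_0\in(0,1]$ and $\bar r>0$. Let $\Lambda$ be any nonempty subset of $[\kappa_0,1]\times(0,\bar r]$. For $j=(\kappa_j,r_j)\in\Lambda$, let $\calP_j$ be the class of models satisfying (A)--(D) with these parameters and $R=v_{\kappa_j}=1$. Put $\alpha_j=\kappa_j/(1+\kappa_j)$, and let $\lambda_j=\lambda_{\kappa_j,r_j}$ be as in \eqref{eq:lam}. We call a family $(a_j)_{j\in\Lambda}$ \emph{attainable} if a single estimator $\wh f$ satisfies
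\[
P(\|\wh f-f_0\|>a_j)\le e^{-t}\qquad\mbox{for every }j\in\Lambda\mbox{ and every model in }\calP_j .
\]

\begin{thm}\label{thm:L2}
There are $c,C>0$, depending only on $K$, $\beta$, $\kappa_0$ and $\bar r$, such that the following holds for $2\le t\le cn$. Let $a_j\in(0,1]$ for $j\in\Lambda$, and consider the condition
\begin{equation}\label{eq:compat}
a_j\ge\lambda_j^{r_j}\quad\mbox{and}\quad\max\{a_j,a_k\}\ge\Big(\frac tn\Big)^{\frac{\kappa_j}{1+\kappa_j}\cdot\frac{2r_k}{2r_k+1}}\qquad\mbox{for all }j,k\in\Lambda .
\end{equation}
\begin{itemize}
\item[(i)] If $(a_j)$ satisfies \eqref{eq:compat} and $t\ge\log\log n$, then $(Ca_j)$ is attainable.
\item[(ii)] If $(a_j)$ is attainable, then $(Ca_j)$ satisfies \eqref{eq:compat}.
\item[(iii)] If an estimator satisfies $P(\|\Gamma^{1/2}(\wh f-f_0)\|>a)\le e^{-t}$ throughout $\calP_j$, then $Ca\ge\lambda_j^{r_j+1/2}$.
\end{itemize}
Parts (ii) and (iii) also allow $r_j=0$. They hold even if the law of $X$ is fixed and known, with independent bounded scores.
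\end{thm}

\begin{rmk}
By Theorem \ref{thm:pred}, Remark \ref{rmk:rate} and part (iii), the single estimator $\wh f_{\wh\lambda}$ is minimax for prediction for all $\kappa$, $r$ and $\beta$. The restriction $t\ge\log\log n$ does not affect these rates, since $\lambda_{\kappa,r}$ does not depend on $t$ until $t$ reaches a power of $n$.
\end{rmk}

\begin{rmk}
The second inequality in \eqref{eq:compat} pairs the noise moment of one class with the smoothness of another. It follows from the first if $\kappa_j\ge\kappa_k$ or $r_j\le r_k$. Adaptation in $L^2$ to $r$ alone, or to $\kappa$ alone, is therefore free. A cost can arise only when one class has both heavier tails and smoother slopes than another.

For example, let $\beta=1/2$, $j=(1/2,1)$ and $k=(1,1/2)$. At any fixed confidence level with $t\ge2$, both classes have minimax $L^2$ rate $n^{-1/5}$. The exponent in \eqref{eq:compat} is $\frac13\cdot\frac12=\frac16$. So every estimator has error of order at least $n^{-1/6}$ on one of the two classes. For $t\ge\log\log n$, part (i) lets us keep the minimax rate on either class and have error of order $(t/n)^{1/6}$ on the other.
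\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:pred}.}
After decreasing $c$, condition \eqref{eq:adm} implies the same condition for half the sample and confidence parameter $6t$. We apply Theorem \ref{thm:main} at every $\lambda\in\calD$ satisfying \eqref{eq:adm}; its event includes that of Lemma \ref{lem:design}. Conditionally on the first half, we also apply Lemma \ref{lem:mom} to at most $|\calD|^3$ statistics. Since $|\calD|\le3\log n\le3e^t$, the total failure probability is at most
\begin{equation}\label{eq:union}
(6|\calD|+|\calD|^3)e^{-6t}\le45e^{-3t}\le e^{-t}.
\end{equation}

Write $d_\lambda=\|\Gamma^{1/2}(\wh f_\lambda-f_0)\|$ and $\rho=\sigma(t/n)^\alpha$. Lemma \ref{lem:mom} gives
\begin{align*}
|T(\lambda,\lambda')-\tfrac12(d_\lambda^2-d_{\lambda'}^2)|&\le C(d_\lambda+d_{\lambda'})\{\rho+\sqrt{t/n}\,(d_\lambda+d_{\lambda'})\}\\
&\le\tfrac14(d_\lambda^2+d_{\lambda'}^2)+C\rho^2 .
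\end{align*}
For any $\lambda\in\calD$, the definition of $\wh\lambda$ now yields
\[
\tfrac14d_{\wh\lambda}^2-\tfrac34d_\lambda^2-C\rho^2\le T(\wh\lambda,\lambda)\le\max_{\lambda'}T(\lambda,\lambda')\le\tfrac34d_\lambda^2+C\rho^2 .
\]
Thus $d_{\wh\lambda}\le C\omega(\lambda,t)$ for every $\lambda\in\calD$ satisfying \eqref{eq:adm}. Any other $\lambda$ satisfying \eqref{eq:adm} can be rounded up to $\calD$. This preserves \eqref{eq:adm} and increases $\omega(\lambda,t)$ by at most a constant factor.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:L2}.}
Steps 1 and 2 prove (i), and Steps 3 and 4 prove (ii) and (iii).

\medskip\noindent\textbf{Step 1.} We define the estimator.

Round each $a_j$ up to a dyadic number. This preserves \eqref{eq:compat}. It also leaves only finitely many values, since $\lambda_j^{r_j}\ge n^{-1/2}$. For $x\in[1/n,1]$, let $[x]$ be the smallest element of $\calD$ that is at least $\min\{1,C_0x\}$, where $C_0$ is a large constant. Then $x\le[x]\le2C_0x$. If $x\ge\lambda_i$ for some $i\in\Lambda$, then \eqref{eq:admC} shows that every model satisfying (C) has
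\begin{equation}\label{eq:small}
\frac{\calN([x])+t}{n[x]}\le\max\{2/C_0,\,2c\}.
\end{equation}
We choose $C_0$ and $c$ so that the right side is sufficiently small in terms of $K$. In particular, Theorem \ref{thm:main} and Lemma \ref{lem:design} apply at $[x]$.

The candidate for class $j$ is $f_j=\wh f_{[\lambda_j]}$. For a pair $j,k\in\Lambda$, put
\[
a=\max\{a_j,a_k\},\quad r=\min\{r_j,r_k\},\quad\mu=[a^{1/r}],\quad h=f_j-f_k,\quad u=\wh\Gamma_\mu^{-1}\Pi_\mu h,
\]
and let $T_{jk}=\Med((f_j+f_k)/2,u,B_\mu)$. Note that $T_{kj}=-T_{jk}$.

Let $A$ be a large constant. Call a function $f$ \emph{regular} for this pair if $\|(I-\Pi_\mu)f\|\le Aa/4$. We say that $j$ \emph{eliminates} $k$ if $\|h\|>Aa$ and one of the following holds:
\begin{itemize}
\item $f_k$ is not regular;
\item $f_j$ and $f_k$ are both regular, and $T_{jk}>0$.
\end{itemize}
Among the indices that are not eliminated, take one with the smallest $a_k$ and return $f_k$. Ties are broken in favor of the largest $[\lambda_k]$. If every index is eliminated, return $0$.

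\medskip\noindent\textbf{Step 2.} We show that the estimator has error at most $Ca_j$ on $\calP_j$.

Each statistic is determined by the triple $([\lambda_j],[\lambda_k],\mu)\in\calD^3$. The union bound \eqref{eq:union} therefore applies, whatever the size of $\Lambda$. Fix a model in $\calP_j$ and work on the resulting event. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:fj}
\|f_j-f_0\|\le C\lambda_j^{r_j}\le Ca_j .
\end{equation}

Fix $k$ with $\|h\|>Aa$, and let $i\in\{j,k\}$ satisfy $r_i=r$. The first part of \eqref{eq:compat} gives $a^{1/r}\ge\lambda_i$, so \eqref{eq:small} holds at $\mu$. The second part, applied to the pair $(j,i)$, gives
\begin{equation}\label{eq:key}
a\sqrt\mu\ge a^{(2r+1)/(2r)}\ge(t/n)^{\alpha_j}\ge\sqrt{t/n}.
\end{equation}
Also $\mu^{r_j}\le\mu^r\le Ca$. By \eqref{eq:fj}, \eqref{eq:key} and Lemma \ref{lem:design}(d),
\[
\|(I-\Pi_\mu)f_j\|\le Ca+C\big(\mu^{r_j}+\sqrt{t/(n\mu)}\big)\le Ca .
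\]
So $f_j$ is regular when $A$ is large.

Suppose that $f_k$ is also regular. Then $\|(I-\Pi_\mu)h\|\le\|h\|/2$, and so $\|\Pi_\mu h\|^2\ge\frac34\|h\|^2$. Parts (a) and (b) of Lemma \ref{lem:design} give
\[
\|(\Gamma+\mu)^{1/2}u\|\le2\|h\|/\sqrt\mu,\qquad\|\wt\Gamma_\mu u-\Pi_\mu h\|=\|(\wt\Gamma_\mu-\wh\Gamma_\mu)u\|\le\|h\|/50 .
\]
The statistic $T_{jk}$ estimates $\tau=\ip{h/2+f_0-f_j}{\wt\Gamma_\mu u}$, and these bounds show that
\[
\tau\ge\tfrac38\|h\|^2-\tfrac1{100}\|h\|^2-Ca\|h\|\ge\tfrac13\|h\|^2-Ca\|h\| .
\]
Lemma \ref{lem:mom}, with a constant $C_K$ depending only on $K$, gives
\[
|T_{jk}-\tau|\le\frac{C_K\|h\|}{\sqrt\mu}\Big\{(t/n)^{\alpha_j}+\sqrt{t/n}\,(\|h\|+\|f_j-f_0\|)\Big\}\le Ca\|h\|+\tfrac16\|h\|^2 ,
\]
where the last step uses \eqref{eq:small}--\eqref{eq:key}. Since $\|h\|>Aa$, we conclude that $T_{jk}>0$ when $A$ is large.

It follows that $j$ is never eliminated, and that $j$ eliminates every $k$ with $\|f_j-f_k\|>A\max\{a_j,a_k\}$. The selected index $k$ therefore has $a_k\le a_j$ and $\|f_k-f_j\|\le Aa_j$. Together with \eqref{eq:fj}, this proves (i).

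\medskip\noindent\textbf{Step 3.} We prove the lower bound for a pair of classes.

Let $X=\sum_l\sqrt{s_l}\,\xi_le_l$, where $(e_l)$ is an orthonormal basis, the $\xi_l$ are independent uniform signs, and $s_l=c_\beta l^{-1/\beta}$. We have $\calN(\lambda)\le(c_\beta/\lambda)^\beta\int_0^\infty(1+x^{1/\beta})^{-1}dx$. Hence (A) and (C) hold for a small $c_\beta\le1$.

We use a rare-event construction of the kind used by \citet{devroye} for the mean. Put $p=t/(4n)$, and let $l$ be the first index with $s_l^{r_k+1/2}\le p^{\alpha_j}/2$. Since $s_1$ is a constant and consecutive eigenvalues have bounded ratio, the function $f^\dagger=s_l^{r_k}e_l$ satisfies
\begin{equation}\label{eq:sep}
C\|f^\dagger\|\ge(t/n)^{2\alpha_jr_k/(2r_k+1)},\qquad C\|\Gamma^{1/2}f^\dagger\|\ge(t/n)^{\alpha_j}.
\end{equation}
Let $\zeta$ be a Bernoulli variable with mean $p$, independent of $X$. Consider the two models
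\[
P^\dagger:\ y=\ip{X}{f^\dagger},\qquad\qquad P^\circ:\ y=\ip{X}{f^\dagger}(1-\zeta/p).
\]
The first is noiseless and belongs to $\calP_k$. In the second, $E[y|X]=0$, and the conditional $L^{1+\kappa_j}$ norm of $y$ is at most $2s_l^{r_k+1/2}p^{-\alpha_j}\le1$. So $P^\circ$ belongs to $\calP_j$ and has slope $0$.

Under $P^\circ$, all the $\zeta_i$ vanish with probability $(1-p)^n\ge e^{-t/2}$. Conditionally on this event, the sample has the same law as under $P^\dagger$. An estimator attaining $(a_j)$ therefore satisfies
\[
P^\circ(\|\wh f-f^\dagger\|\le a_k)\ge e^{-t/2}(1-e^{-t})>e^{-t}\ge P^\circ(\|\wh f\|>a_j).
\]
It follows that $a_j+a_k\ge\|f^\dagger\|$. By \eqref{eq:sep}, this gives the second part of \eqref{eq:compat} for $(Ca_j)$.

Now take $k=j$ and argue in either norm. This proves the first part of \eqref{eq:compat}, and part (iii), whenever the second term of \eqref{eq:lam} is the larger one.

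\medskip\noindent\textbf{Step 4.} We prove the lower bound for the first term of \eqref{eq:lam}.

Denote that term by $\lambda$, and drop the index $j$. Keep the design of Step 3 and let $d=\lceil24\lambda^{-\beta}\rceil$. By the Varshamov--Gilbert bound, there is a set $\cal U$ of at least $e^{d/8}$ functions $u=d^{-1/2}\sum_{l=d+1}^{2d}\pm e_l$ with pairwise distances at least $1$. Put
\[
f_u=b\,\Gamma^{-1/2}u,\qquad b=c_1\lambda^{r+1/2},
\]
where $c_1$ is a small constant. Since $\lambda/C\le s_{2d}\le s_d\le\lambda$, each $f_u$ satisfies (B) with $R=1$. The $f_u$ are separated by $b$ in the prediction norm and by $b/\sqrt\lambda$ in $L^2$.

Write $\ip{X}{f_u}=bz$, where $z=\sum_l\ip{u}{e_l}\xi_l$. For small $c_1$ we have $b|z|\le b\sqrt d\le1/8$. Let $\cal E$ be an independent standard exponential variable. Given $X$, let $y=(bz/p_z){\cal E}$ with probability $p_z=|4bz|^{1/\alpha}$, and let $y=0$ otherwise. Then $E[y|X]=bz$ and $E[|y|^{1+\kappa}|X]\le2\cdot4^{-1-\kappa}$. Centering at most doubles the $L^{1+\kappa}$ norm, so (D) holds with $v_\kappa=1$. Call this model $P_u$.

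Let $P_*$ be the law under which $X$ is as before and $y$ is independent of $X$, with the following distribution. Put $p_1=(4b)^{1/\alpha}\le1/4$. Then $y=\pm(b/p_1){\cal E}$ with probability $p_1/2$ for each sign, and $y=0$ otherwise. With $x=|z|^{1-1/\alpha}$, the Kullback--Leibler divergence of $P_u$ from $P_*$, given $X$, is
\[
(1-p_z)\log\frac{1-p_z}{1-p_1}+p_z\Big(\log\frac{2p_z}{p_1}+x-1-\log x\Big)\le p_1\Big(2+|z|+\frac2\alpha|z|^{1+1/\alpha}\Big),
\]
where the second term on the left is zero if $z=0$. By Khintchine's inequality, ${\rm KL}(P_u,P_*)\le Cp_1$. Moreover, $np_1=(4c_1)^{1/\alpha}\lambda^{-\beta}\le4c_1d$.

By Fano's inequality, every rule for identifying $u$ fails, for some $u\in{\cal U}$, with probability at least
\[
1-\frac{n\max_u{\rm KL}(P_u,P_*)+\log2}{\log|{\cal U}|}\ge1-\frac{Cc_1d+\log2}{d/8}\ge\frac12>e^{-t}.
\]
Hence no estimator can guarantee an error below half the separation, in either norm. This completes the proof of (ii) and (iii).\hfill$\Box$

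\begin{lem}\label{lem:mom}
Assume (A) and (D), and let $1\le t\le cn$. Fix $f$, $u$ and $B\in(0,\infty]$, and let $\wt\Gamma=E[(X\otimes X)I\{\|X\|\le B\}]$. With probability at least $1-e^{-6t}$,
\[
|\Med(f,u,B)-\ip{f_0-f}{\wt\Gamma u}|\le C\|\Gamma^{1/2}u\|\Big\{\sigma(t/n)^\alpha+\sqrt{t/n}\,\|\Gamma^{1/2}(f-f_0)\|\Big\},
\]
where $C$ depends only on $K$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:mom}.}
With $\wt X=XI\{\|X\|\le B\}$, each summand has the form
\[
\ep\ip{\wt X}{u}+\ip{X}{f_0-f}\ip{\wt X}{u}.
\]
The first term is centered and has $(1+\kappa)$-th absolute moment at most $v_\kappa\|\Gamma^{1/2}u\|^{1+\kappa}$. The second has mean $\ip{f_0-f}{\wt\Gamma u}$ and variance at most $K\|\Gamma^{1/2}(f-f_0)\|^2\|\Gamma^{1/2}u\|^2$.

Each block has at least $n/(Ct)$ observations. For independent centered variables $Y_i$, the inequality of \citet{vonbahr} states that $E|\sum_iY_i|^{1+\kappa}\le2\sum_iE|Y_i|^{1+\kappa}$. Together with Markov's inequality, this shows that each block average obeys the stated bound with probability at least $3/4$. There are at least $48t$ independent blocks. By Hoeffding's inequality, a majority of them obey the bound with probability at least $1-e^{-6t}$.\hfill$\Box$

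\section{Slope functions in an RKHS}\label{sec:rkhs}
Suppose that $f_0$ belongs to an RKHS $\calH$ whose kernel induces a bounded injective operator $\calL$ on $L^2[0,1]$. We use the same reduction as \citet{caiyuan} and \citet{peng}. The map $\calL^{1/2}$ is an isometry from $L^2[0,1]$ onto $\calH$. Writing $f_0=\calL^{1/2}h_0$ gives $y=\ip{\calL^{1/2}X}{h_0}+\ep$. The new predictor inherits (A) from $X$, with $K\max\{1,\|\calL\|_{op}\}$ in place of $K$.

Assume (B) for $h_0$ and the operator $\calL^{1/2}\Gamma\calL^{1/2}$, and define $\calN(\lambda)$ through this operator. Compute $\wh h_\lambda$ from the transformed data and put $\wh f=\calL^{1/2}\wh h_\lambda$. The conclusion of Theorem \ref{thm:main} becomes
\[
\|\Gamma^{1/2}(\wh f-f_0)\|^2+\lambda\|\wh f-f_0\|_\calH^2\le C\omega(\lambda,t)^2 .
\]
Theorem \ref{thm:pred} carries over unchanged, and Theorem \ref{thm:L2}(i) holds with $\|\cdot\|_\calH$ in place of the $L^2$ norm. The lower bounds carry over whenever the design in Step 3 of that proof can be realized as $\calL^{1/2}X$.

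\section{Conclusion}\label{sec:con}
A fourth moment condition on the predictor and a $(1+\kappa)$-th moment of the noise suffice for minimax functional linear regression with exponential confidence, at every smoothness level and in polynomial time. For prediction, the moment and the smoothness need not be known. For recovery of the slope in $L^2$, the rates attainable without this knowledge are, up to constants, exactly those satisfying \eqref{eq:compat}.

Some questions remain. We have not optimized the absolute constants in the estimator. The selection rules use an independent half of the sample, so our guarantee against adversarial outliers covers only a fixed $\lambda$. Finally, Theorem \ref{thm:L2}(i) treats $\beta$ as given and assumes $t\ge\log\log n$. At a fixed confidence level, our upper and lower bounds on the cost of adaptation can therefore differ by a power of $\log\log n$.

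\end{document}
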